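\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lcm}{lcm}
\title{Exact Two-Adic Multipliers and Integer Depth for ReLU Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the least positive integer $m$ for which
$m\max(x_1,\ldots,x_n)$ is computed by a ReLU network with integer
weights and $k\geq2$ hidden layers. For all $n$ and $k$ we show that its
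two-adic valuation is $\max\{0,\lceil\log_2n\rceil-k\}$. With two hidden
layers this valuation was previously known only up to seven inputs. It
follows that, for each fixed $m$ and all large $n$, the integer depth of
$m\max(x_1,\ldots,x_n)$ is exactly $\lceil\log_2n\rceil-v_2(m)$. For two
hidden layers we also determine the valuation at each odd prime to within
one. These bounds show that the least seven-input multiplier is six,
which answers a question of Cheng. The networks are obtained by extending
a truncated logarithm to cubical chains that change sign under
reflection. The matching obstruction is the periodicity of a
lattice-point moment modulo a prime. No computer calculation is used.
\end{abstract}

\section{Introduction}

With rational weights, the maximum of $n$ numbers has a ReLU network with
two hidden layers \cite{brunck,zimmermann}. With integer weights it needs
$\lceil\log_2n\rceil$ hidden layers \cite{hhl}. Clearing denominators
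shows that the difference disappears when the maximum is replaced by a
suitable integer multiple. A multiplier can therefore be exchanged for
depth. What is the exact rate of this exchange?

Cheng \cite{cheng} studied the first cases through integral cubical
chains. For two hidden layers, that paper proves that the least
multiplier is two for six inputs and is two or six for seven inputs.
We determine the rate at the prime two for every number of inputs and
every depth: each factor of two is worth exactly one hidden layer. For a
fixed multiplier and many inputs, this prime alone decides the depth.

\subsection{Model and main results}

Let $\sigma(t)=\max(0,t)$ and $M_n(x)=\max(x_1,\ldots,x_n)$. Let $\cN_0$
be the group of integer linear forms, and let $\cN_{k+1}$ be the integer
span of the functions $\sigma(f)$ with $f\in\cN_k$. Thus $\cN_k$ consists
of the outputs of zero-bias networks with $k$ hidden layers, integer
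weights, and arbitrary finite widths. Since $f=\sigma(f)-\sigma(-f)$,
these groups increase with $k$. Allowing biases adds no positively
homogeneous function, because they disappear from
$\lim_{t\to\infty}F(tx)/t$. We call a network \emph{pairwise} if its
first hidden layer contains only units $\sigma(x_j-x_i)$ and
$\sigma(\pm x_i)$.

For $d\geq1$ and $k\geq2$, the integers $m$ with $mM_{d+1}\in\cN_k$ form
an ideal, which is nonzero by Proposition~\ref{prop:networks} below.
Denote its positive generator by $E_{d,k}$. The number $E_d=E_{d,2}$ is
the exponent of Tallavarjula--Rastegar studied in \cite{cheng}, whose
main theorem reads $E_5=2$ and $E_6\in\{2,6\}$. We write $v_p$ for the
$p$-adic valuation.

\begin{theorem}[Multipliers in every dimension]\label{thm:main}
For all $d\geq1$ and $k\geq2$,
\begin{equation}\label{eq:main-two}
 v_2(E_{d,k})=\max\{0,\lceil\log_2(d+1)\rceil-k\}.
\end{equation}
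For $d\geq3$ and every odd prime $p$,
\begin{equation}\label{eq:main-odd}
 \bigl\lceil\log_p\bigl(d+(p-1)^2\bigr)\bigr\rceil-2
 \ \leq\ v_p(E_d)\ \leq\ \lfloor\log_p(d-2)\rfloor .
\end{equation}
In particular, $E_6=6$. The lower bounds hold for unrestricted networks.
For two hidden layers, a single pairwise network satisfies all the upper
bounds.
\end{theorem}

Thus an odd multiple of $2^rM_n$ has an integer network with two hidden
layers precisely when $n\leq2^{r+2}$. The two sides of
\eqref{eq:main-odd} differ by at most one. We do not close this gap in
general; the next two cases are $E_7\in\{6,30\}$ and $E_8\in\{12,60\}$.

\subsection{Comparison with earlier bounds}

Averkov--Hojny--Merkert \cite[Theorem 2]{ahm}, extending the parity
argument of Haase--Hertrich--Loho \cite{hhl}, prove in this notation that
$p\mid E_{d,k}$ whenever $d\geq p^k$. Their theorem does not address
higher powers of $p$. In the other direction, Tallavarjula--Rastegar prove
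$E_d\mid d!$, as reported in \cite[Section 1]{cheng}. These results leave
$v_2(E_d)$ between one and about $d$, whereas \eqref{eq:main-two} gives
the value $\lfloor\log_2d\rfloor-1$ for $d\geq2$. The cases $d=5,6$ of
this formula are proved in \cite{cheng} by computer certificates. The
equality $E_6=6$ shows that the global obstruction class of
\cite[Theorem 6.2]{cheng} is nonzero.

Bakaev et al.\ \cite[Theorem 1 and Remark 1]{bakaev} compute
$M_{3^{k-1}+2}$ with $k\geq2$ hidden layers and weights in $\Z[1/2]$. In
that range no odd prime occurs, and Theorem~\ref{thm:main} determines the
whole multiplier.

\begin{corollary}[Exact multipliers and exact depth]\label{cor:depth}
If $k\geq2$ and $2\leq n\leq3^{k-1}+2$, then
\[
 E_{n-1,k}=2^{\max\{0,\lceil\log_2n\rceil-k\}}.
\]
For every integer $m\geq1$ and every $n\geq8^{v_2(m)+1}$, the least
number of hidden layers of an integer network computing $mM_n$ is
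$\lceil\log_2n\rceil-v_2(m)$.
\end{corollary}

\begin{proof}
Scaling each layer of the network of \cite{bakaev} by a power of two
makes its weights integral. Hence $E_{n-1,k}$ is a power of two, and
\eqref{eq:main-two} gives the first assertion. For the second, put
$r=v_2(m)$, $N=\lceil\log_2n\rceil\geq3(r+1)$, and $k=N-r\geq3$. Then
$k-1\geq2N/3$, so $3^{k-1}\geq9^{N/3}\geq2^N\geq n$. Consequently
$E_{n-1,k}=2^r$ divides $m$. By \eqref{eq:main-two}, $E_{n-1,k-1}$ is
divisible by $2^{r+1}$ and does not divide $m$.
\end{proof}

Our construction takes place in the cubical complex of Brunck et al.\
\cite{brunck}. From \cite{cheng} we take its integral form, the descent
over coordinate faces, the reflection operator, and the completion lemma.
Reflection is used there in a single degree, to cancel an even
augmentation class. We instead start the descent from a truncated
logarithm and keep every filling antisymmetric. The existence of such
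fillings, Proposition~\ref{prop:symmetric}, is the main new step.
Logarithms play a related part in McMullen's polytope algebra
\cite{mcmullen}. Our obstruction takes from \cite{ahm} the idea that
$p$-th powers are additive modulo $p$, and applies it in the ring of
convex chains of Pukhlikov--Khovanskii \cite{pk}.

\subsection{Organization}

Section~\ref{sec:prelim} states the geometric results that we import.
Section~\ref{sec:fillings} proves the filling results, and
Section~\ref{sec:positive} constructs the networks.
Section~\ref{sec:obstruction} proves the obstruction and then
Theorem~\ref{thm:main}.

\section{Support functions and root cubical chains}\label{sec:prelim}

\subsection{The cubical algebra and its reflection}

Fix $V=\{0,\ldots,d\}$. For $S\subseteq V$, let $\Gamma_S$ be the lattice
of integer vectors supported in $S$ with coordinate sum zero. Its
\emph{roots} are the vectors $r_{ij}=e_j-e_i$ with $i<j$ in $S$. Write
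$g^\gamma$ for the basis element of the group ring $\Z[\Gamma_S]$ indexed
by $\gamma$. Let
\[
 C(S)=\Z[\Gamma_S]\otimes\Lambda(\xi_t:t\text{ a root of }S)
\]
be the exterior algebra over $\Z[\Gamma_S]$ on generators $\xi_t$ of
degree one. Its differential is the $\Z[\Gamma_S]$-linear graded
derivation with $\partial\xi_t=g^t-1$. A monomial
$g^\gamma\xi_{t_1}\cdots\xi_{t_q}$ is called a \emph{cube} and stands for
$\gamma+\sum_i[0,t_i]$; then $\partial$ is the usual cubical boundary.
For $S'\subseteq S$ we regard $C(S')$ as a subcomplex of $C(S)$.
We abbreviate $g^{r_{ij}}$ and $\xi_{r_{ij}}$ to $g_{ij}$ and $\xi_{ij}$.
Each triple $a<b<c$ gives a one-cycle
\begin{equation}\label{eq:tau}
 \tau_{abc}=\xi_{ab}+g_{ab}\xi_{bc}-\xi_{ac}.
\end{equation}

Reflection in the origin is the algebra involution
\begin{equation}\label{eq:J}
 Jg^\gamma=g^{-\gamma},\qquad J\xi_t=-g^{-t}\xi_t.
\end{equation}
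It commutes with $\partial$, since $\partial J\xi_t=g^{-t}-1$, and with
the inclusions $C(S')\subseteq C(S)$.

\subsection{Coning and completion}

Let $h_P(x)=\max_{v\in P}\langle v,x\rangle$. For an oriented rational
space $H$ of dimension $j$, let $P_j(H)$ be the $\Q$-vector space of
Minkowski differences of rational polytopes in $H$, modulo translations
and polytopes of smaller dimension. A change of orientation acts by $-1$.
The direct sums of these spaces form the complex $P_\bullet$ of
\cite[Section 2]{brunck}. Its differential sends a polytope to the sum of
its facets, each oriented with the outward normal first. For
$S=\{s_0<\cdots<s_j\}$, let $\Delta_S$ be the simplex
$\conv(0,r_{s_0s_1},\ldots,r_{s_0s_j})$ with orientation
$r_{s_0s_1}\wedge\cdots\wedge r_{s_0s_j}$. For $j\geq2$ we have
$\partial\Delta_S=\sum_i(-1)^i\Delta_{S\setminus\{s_i\}}$.

The coning map $\rho:C_q(S)\to P_{q+1}$ sends the cube
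$g^\gamma\xi_{t_1}\cdots\xi_{t_q}$ to the class of
$\conv(0,\gamma+\sum_i[0,t_i])$, oriented by
$t_1\wedge\cdots\wedge t_q\wedge\gamma$. If this exterior product
vanishes, the cone is \emph{degenerate} and its class is zero. The
support function of the cone is
\begin{equation}\label{eq:gate}
 \sigma\Bigl(\langle\gamma,x\rangle+
 \sum_i\sigma(\langle t_i,x\rangle)\Bigr),
\end{equation}
which is computed by a pairwise integer network with two hidden layers.
We use four known facts.
\begin{itemize}
\item[(P1)] On chains of degree at least two, $\partial\rho=\rho\partial$
\cite[Lemma 9]{brunck}; our signs are those of \cite[Section 2.1]{cheng}.
\item[(P2)] If $\dim H=j\geq2$, then $\partial$ is injective on $P_j(H)$
\cite[Lemma 3]{brunck}.
\item[(P3)] In $P_j(H)$, with $j\geq1$ and the orientation fixed, the
class of $\{-v:v\in P\}$ is $(-1)^{j+1}$ times the class of $P$
\cite[proof of Lemma 2.2]{cheng}.
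\item[(P4)] Let $Q_1,\ldots,Q_N$ be full-dimensional lattice polytopes
and let $a_i\in\Z$. If $\sum_ia_ih_{Q_i}$ is a real linear combination of
support functions of lower-dimensional polytopes, then it equals an
integer linear form plus $\sum_ia_i\sum_Fb_{i,F}h_F$, where $F$ runs over
the nonempty proper faces of $Q_i$ and $b_{i,F}\in\Z$. This is
\cite[Lemma 3.1]{cheng}, based on operators from
\cite{zimmermann,witnessing}.
\end{itemize}

The map $J$ carries a cube of degree $q$ to $(-1)^q$ times the cube with
the same directions and base point $-\gamma-\sum_it_i$. The cone over
this cube is the reflected cone with the opposite orientation. By (P3),
\begin{equation}\label{eq:rhoJ}
 \rho J=(-1)^q\cdot(-1)\cdot(-1)^{q+2}\rho=-\rho .
\end{equation}
The next lemma is \cite[Corollary 3.2]{cheng}, with the first layer
recorded.

\begin{lemma}[Passage to networks]\label{lem:bridge}
Suppose that for every $S\subseteq V$ with $|S|\geq3$ there is
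$u_S\in C_{|S|-2}(S)$ with $\rho u_S=m\Delta_S$. Then $mM_{d+1}$ has a
pairwise integer network with two hidden layers.
\end{lemma}

\begin{proof}
We represent $mh_{\Delta_S}=m(\max_{i\in S}x_i-x_{s_0})$ by induction on
$|S|$; the cases $|S|\leq2$ are immediate. The hypothesis says that
$mh_{\Delta_S}$ differs from an integer combination of functions
\eqref{eq:gate} by lower-dimensional support functions. Apply (P4) to
this difference in the lattice $\Gamma_S$. The proper faces of $\Delta_S$
occur with coefficients divisible by $m$, so the induction hypothesis
covers them. A proper face of a cone is its apex, a face of the cube, or
the cone over such a face. Its support function is zero, the inner
expression in \eqref{eq:gate}, or again of the form \eqref{eq:gate}.
\end{proof}

\section{Filtered fillings with reflection symmetry}\label{sec:fillings}

Fix $S$ with $|S|\geq2$ and write $C=C(S)$. Let $\fm$ be the ideal of
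$\Z[\Gamma_S]$ generated by the elements $g^\gamma-1$, with $\fm^a$ equal
to the whole ring for $a\leq0$. Put
\[
 F^nC_q=\fm^{\,n-q}C_q .
\]
Equivalently, $F^nC$ is the $n$-th power of the ideal $F^1C$ generated by
$\fm$ and the $\xi_t$. Each $F^nC$ is a subcomplex preserved by $J$, and
$F^nC(S')\subseteq F^nC(S)$ for $S'\subseteq S$. All homology groups
below have integer coefficients.

\subsection{A filtered contraction}

\begin{lemma}[Filtered fillings]\label{lem:filtered}
We have $H_q(F^nC)=0$ for $q<n$.
\end{lemma}

\begin{proof}
Let $s=\min S$. The roots $r_{sa}$ form a basis of $\Gamma_S$; number them
$1,\ldots,l$, and write $g_i,\xi_i$ for the corresponding generators.
As in \cite[Lemma 2.1]{cheng}, replace each remaining generator $\xi_{ab}$
by the cycle $\tau_{sab}$. This is an invertible change of basis over
$\Z[\Gamma_S]$, and it gives an isomorphism of complexes
\[
 C=K_1\otimes\cdots\otimes K_l\otimes\Lambda(\tau_{sab}),\qquad
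 K_i=\Z[g_i^{\pm1}]\otimes\Lambda(\xi_i).
\]
The ideal $F^1C$ is generated by the $g_i-1$, the $\xi_i$, and the
$\tau_{sab}$. Hence $F$ is the tensor product of the filtration of each
$K_i$ by powers of $(g_i-1,\xi_i)$ and the filtration of the last factor
by degree.

Let $\epsilon_i:K_i\to\Z\subseteq K_i$ be the substitution $g_i=1$,
$\xi_i=0$. For a Laurent polynomial $f$, set
\[
 h_i(f)=\frac{f-f(1)}{g_i-1}\,\xi_i,\qquad h_i(f\xi_i)=0.
\]
Both maps preserve the filtration of $K_i$, and
$\partial h_i+h_i\partial=1-\epsilon_i$. Therefore
\[
 h=\sum_{i=1}^l\epsilon_1\otimes\cdots\otimes\epsilon_{i-1}
   \otimes h_i\otimes1\otimes\cdots\otimes1
\]
preserves $F^nC$ and satisfies $\partial h+h\partial=1-\epsilon$, where
$\epsilon=\epsilon_1\otimes\cdots\otimes\epsilon_l\otimes1$. For $q<n$,
the group $F^nC_q$ lies in $\fm C_q$ and is annihilated by $\epsilon$.
Every cycle $z$ in this group thus equals $\partial hz$.
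\end{proof}

\subsection{Fillings of prescribed parity}

Averaging a filling with its reflection would cost a factor of two. The
following operator avoids that division, at the cost of one step of the
filtration.

\begin{lemma}[Integral splitting]\label{lem:theta}
For every $q$ there is an additive map $\theta:\fm C_q\to C_q$ such that
\[
 \theta+J\theta J=1,\qquad
 \theta(\fm^{a+1}C_q)\subseteq\fm^aC_q\quad(a\geq0).
\]
\end{lemma}

\begin{proof}
Consider one exterior monomial $\xi=\xi_{t_1}\cdots\xi_{t_q}$, and let
$t=t_1+\cdots+t_q$. By \eqref{eq:J}, $J(f\xi)=(-1)^q\iota_t(f)\xi$, where
$\iota_t$ is the additive involution $g^\gamma\mapsto g^{-t-\gamma}$. It
suffices to construct $\theta:\fm\to\Z[\Gamma_S]$ with
$\theta+\iota_t\theta\iota_t=1$ and $\theta(\fm^{a+1})\subseteq\fm^a$.
Multiplication by $g^\beta$ preserves the powers of $\fm$ and conjugates
$\iota_t$ to $\iota_{t-2\beta}$. We may therefore assume that the
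coordinates $\nu_1,\ldots,\nu_l$ of $t$ in a lattice basis belong to
$\{0,1\}$. Then $\iota_t$ is the tensor product of the involutions
\[
 \iota_i:f(g)\longmapsto g^{-\nu_i}f(g^{-1})
\]
of $l$ copies of $R=\Z[g^{\pm1}]$.

Put $w=g+g^{-1}-2=g^{-1}(g-1)^2$. Each $\iota_i$ is $\Z[w]$-linear. The
ring $R$ is free over $\Z[w]$ with basis $1,g^{-1}$, so $(g-1)R$ is free
with basis $g-1,\ g^{-1}-1$. We define maps $\theta_i,\pi_i:R\to R$ in
two cases.

If $\nu_i=1$, then $\iota_i$ interchanges $1$ and $g^{-1}$. Let
$\theta_i$ be the projection onto $\Z[w]$ along $\Z[w]g^{-1}$, and put
$\pi_i=0$. This projection preserves each ideal $w^jR=(g-1)^{2j}R$.

If $\nu_i=0$, then $\iota_i$ fixes $1$ and interchanges $g-1$ and
$g^{-1}-1$. Let $\theta_i$ be the projection onto $\Z[w](g-1)$ along
$\Z\oplus\Z[w](g^{-1}-1)$, and put $\pi_i(f)=f(1)$. Here $\theta_i$
preserves each ideal $w^j(g-1)R=(g-1)^{2j+1}R$.

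In both cases $\theta_i+\iota_i\theta_i\iota_i=1-\pi_i$. The map $\pi_i$
commutes with $\iota_i$ and preserves all powers of $(g-1)R$. Since
$\theta_i$ preserves every second power, it maps $(g-1)^{a+1}R$ into
$(g-1)^aR$. Define
\[
 \theta=\sum_{i=1}^l\pi_1\otimes\cdots\otimes\pi_{i-1}
        \otimes\theta_i\otimes1\otimes\cdots\otimes1 .
\]
The sum $\theta+\iota_t\theta\iota_t$ telescopes to
$1-\pi_1\otimes\cdots\otimes\pi_l$, which is the identity on $\fm$.
Finally, $\fm^{a+1}$ is the sum of the groups $\bigotimes_i(g-1)^{a_i}R$
with $\sum_ia_i=a+1$. Each summand of $\theta$ lowers at most one
exponent, and lowers it by at most one.
\end{proof}

Define the subcomplexes
\[
 D^n=D^n(S)=\{c\in F^nC(S):Jc=(-1)^nc\}.
\]

\begin{proposition}[Symmetric and antisymmetric fillings]
\label{prop:symmetric}
For $n\geq1$ and $q\leq n-2$, we have $H_q(D^n)=0$.
\end{proposition}

\begin{proof}
By \eqref{eq:J} and the identity
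$J(g^\gamma-1)=-g^{-\gamma}(g^\gamma-1)$, the algebra automorphism $J$
acts by $-1$ on $F^1C/F^2C$. It therefore acts by $(-1)^n$ on
$F^nC/F^{n+1}C$. Hence
\[
 T=1-(-1)^nJ:F^nC\longrightarrow D^{n+1}
\]
is a chain map, and its kernel is $D^n$. It is surjective in degrees
$q\leq n$. Indeed, an element $z\in D^{n+1}_q$ lies in
$\fm^{n+1-q}C_q\subseteq\fm C_q$, and Lemma~\ref{lem:theta} gives
$\theta z\in F^nC_q$ and
\[
 z=\theta z+J\theta Jz=\theta z+(-1)^{n+1}J\theta z=T\theta z .
\]

We now use induction on $n$; for $n=1$ there is nothing to prove. Let
$z\in D^{n+1}_q$ be a cycle with $q\leq n-1$, and write $z=Ty$ with
$y\in F^nC_q$. Since $T\partial y=0$, the chain $\partial y$ is a cycle
of $D^n$ in degree $q-1\leq n-2$. By induction,
$\partial y=\partial y'$ for some $y'\in D^n_q$; when $q=0$, take $y'=0$.
The difference $y-y'$ is a cycle of $F^nC$ in degree $q<n$.
Lemma~\ref{lem:filtered} gives $y''\in F^nC_{q+1}$ with
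$\partial y''=y-y'$. Thus $z=T(y-y')=\partial Ty''$, where
$Ty''\in D^{n+1}$.
\end{proof}

\section{Integral representations from truncated logarithms}
\label{sec:positive}

\subsection{Descent over coordinate faces}

For a family of chains $c_S$ and $S=\{s_0<\cdots<s_j\}$, write
$(\delta c)_S=\sum_i(-1)^ic_{S\setminus\{s_i\}}$. Then $\delta^2=0$ and
$\delta\partial=\partial\delta$. The normalization in the next proof
follows \cite[Lemma 4.2]{cheng}.

\begin{lemma}[Descent of a logarithm]\label{lem:descent}
Let $n\geq2$, and let $\lambda\in\Z[g^{\pm1}]$ satisfy
$\lambda(e^z)=mz+O(z^n)$. Assume one of the following conditions:
\begin{enumerate}
\item $n\geq d-1$;
\item $n\geq d$, the integer $n$ is odd, and
$\lambda(g^{-1})=-\lambda(g)$.
\end{enumerate}
Then every $S\subseteq V$ with $|S|\geq3$ carries a chain
$z_S\in C_{|S|-2}(S)$ with $\rho z_S=m\Delta_S$. Under the second
condition these chains can be chosen with $Jz_S=-z_S$.
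\end{lemma}

\begin{proof}
Put $G(S)=F^nC(S)$ under the first condition and $G(S)=D^n(S)$ under the
second. These complexes increase with $S$. By Lemma~\ref{lem:filtered} or
Proposition~\ref{prop:symmetric}, respectively,
\begin{equation}\label{eq:acyclic}
 H_q(G(S))=0\qquad(q\leq d-2).
\end{equation}

Set $c_{ij}=\lambda(g_{ij})$. For $|S|\geq3$ we construct
$c_S\in G_{|S|-2}(S)$ with $\partial c_S=(\delta c)_S$, by induction on
$|S|$. Substitute $g^\gamma\mapsto e^\gamma$, viewing $\gamma$ as a linear
form. In a lattice basis, the monomials of degree $a$ in the $g_i-1$ span
$\fm^a/\fm^{a+1}$, and their images have linearly independent leading
terms of degree $a$. Hence an element of $\Z[\Gamma_S]$ lies in $\fm^n$
exactly when its power series has order at least $n$. For
$S=\{a<b<c\}$, the series of
\[
 (\delta c)_S=\lambda(g_{bc})-\lambda(g_{ac})+\lambda(g_{ab})
\]
agrees below degree $n$ with $m(r_{bc}-r_{ac}+r_{ab})=0$. Under the second
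condition this element is also negated by $J$. It therefore belongs to
$G_0(S)$. For $|S|\geq4$, the chain $(\delta c)_S$ belongs to $G(S)$ by
induction, and its boundary is $(\delta^2c)_S=0$. In either case we have
a cycle of degree $|S|-3\leq d-2$, and \eqref{eq:acyclic} supplies $c_S$.

We next close the chains on the triangles. Since $\lambda(1)=0$ and
$\lambda'(1)=m$, the integral one-chain
\[
 b_{ij}=\frac{\lambda(g_{ij})}{g_{ij}-1}\,\xi_{ij}
\]
satisfies $\partial b_{ij}=c_{ij}$ and $b_{ij}\equiv m\xi_{ij}$ modulo
$F^2C$. Under the second condition, \eqref{eq:J} gives $Jb_{ij}=-b_{ij}$.
Put $z_S=c_S-(\delta b)_S$ for $|S|=3$, and $z_S=c_S$ for $|S|\geq4$.
These chains have the required symmetry. They satisfy $\partial z_S=0$
for $|S|=3$ and, because $\delta^2b=0$, they satisfy
$\partial z_S=(\delta z)_S$ for $|S|\geq4$.

Let $S=\{a<b<c\}$. As $c_S\in F^2C$ and $(\delta b)_S\equiv m\tau_{abc}$
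modulo $F^2C$, the cycle $z_S+m\tau_{abc}$ lies in $F^2C_1(S)$. By
Lemma~\ref{lem:filtered} it bounds a two-chain of $C(S)$. All cones of
that chain are degenerate, because $\Gamma_S$ has rank two. Thus (P1)
gives $\rho z_S=-m\rho\tau_{abc}$. In \eqref{eq:tau}, the first and last
cubes have degenerate cones. The remaining cone is $\Delta_S$ with the
orientation $r_{bc}\wedge r_{ab}=-r_{ab}\wedge r_{ac}$. Hence
$\rho z_S=m\Delta_S$.

For $|S|\geq4$, (P1) and induction give
\[
 \partial\rho z_S=\rho(\delta z)_S
 =m\sum_i(-1)^i\Delta_{S\setminus\{s_i\}}=m\,\partial\Delta_S .
\]
Both $\rho z_S$ and $\Delta_S$ belong to
$P_{|S|-1}(\Gamma_S\otimes\Q)$, so (P2) yields $\rho z_S=m\Delta_S$.
\end{proof}

\subsection{Two logarithms and their denominators}

For $d\geq3$, set
\[
 A_d=\lcm(1,\ldots,d-2),\qquad
 B_d=\lcm\Bigl\{(2j+1)\tbinom{2j}{j}:0\leq j<\lfloor d/2\rfloor\Bigr\}.
\]
By Kummer's theorem, $v_2\binom{2j}{j}$ is the number of ones in the
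binary expansion of $j$. The least integer with $r$ ones is $2^r-1$.
Therefore
\begin{equation}\label{eq:v2B}
 v_2(B_d)=\bigl\lfloor\log_2\lfloor d/2\rfloor\bigr\rfloor
 =\lceil\log_2(d+1)\rceil-2 .
\end{equation}

\begin{proposition}[Pairwise integer networks]\label{prop:networks}
For $d\geq3$, each of $A_dM_{d+1}$, $B_dM_{d+1}$, and
$\gcd(A_d,B_d)M_{d+1}$ has a pairwise integer network with two hidden
layers.
\end{proposition}

\begin{proof}
The integer polynomial
$\lambda(g)=A_d\sum_{j=1}^{d-2}(-1)^{j-1}(g-1)^j/j$ satisfies
$\lambda(e^z)=A_dz+O(z^{d-1})$. The first case of
Lemma~\ref{lem:descent} and Lemma~\ref{lem:bridge} give the multiplier
$A_d$.

For $B_d$ we use the hyperbolic form of a classical arcsine series. With
$w=e^z+e^{-z}-2$ and $z$ small,
\begin{equation}\label{eq:series}
 2z=(e^z-e^{-z})\sum_{j\geq0}\frac{(-w)^j}{(2j+1)\binom{2j}{j}} .
\end{equation}
To verify it, observe that
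\[
 \frac{d}{ds}\log\frac{1+s(e^z-1)}{1+s(e^{-z}-1)}
 =\frac{e^z-e^{-z}}{1+ws(1-s)} .
\]
Expand the right side in powers of $w$ and integrate over $[0,1]$, using
$\int_0^1s^j(1-s)^j\,ds=j!^2/(2j+1)!$.

Put $n=2\lfloor d/2\rfloor+1\geq d$ and
\[
 \lambda(g)=B_d\,(g-g^{-1})\sum_{0\leq j<\lfloor d/2\rfloor}
 \frac{(2-g-g^{-1})^j}{(2j+1)\binom{2j}{j}} .
\]
This Laurent polynomial has integer coefficients and changes sign under
$g\mapsto g^{-1}$. By \eqref{eq:series},
$\lambda(e^z)=2B_dz+O(z^n)$. The second case of Lemma~\ref{lem:descent}
gives integral chains with
\[
 Jz_S=-z_S,\qquad\rho z_S=2B_d\Delta_S .
\]

Antisymmetry now removes the factor two. The involution $J$ permutes the
cubes up to sign. Choose one cube from each orbit of size two, and let
$u_S$ be the part of $z_S$ supported on the chosen cubes. Then
$z_S-(u_S-Ju_S)$ is supported on cubes fixed up to sign. Such a cube
satisfies $2\gamma=-\sum_it_i$, so its cone is degenerate. By
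\eqref{eq:rhoJ},
\[
 2B_d\Delta_S=\rho(u_S-Ju_S)=2\rho u_S .
\]
Since $P_\bullet$ consists of $\Q$-vector spaces, the integral chain
$u_S$ satisfies $\rho u_S=B_d\Delta_S$. Lemma~\ref{lem:bridge} gives the
multiplier $B_d$. A B\'ezout combination of the two networks gives the
greatest common divisor.
\end{proof}

\section{A periodicity obstruction}\label{sec:obstruction}

\subsection{ReLU gates in the ring of convex chains}

Write $[P]$ for the indicator function of a nonempty lattice polytope
$P\subseteq\R^d$. By \cite{pk}, the integer span $\Pi_\Z$ of these
functions is a commutative ring with $[P][Q]=[P+Q]$ and identity
$[\{0\}]$. Each $[P]$ is a unit, with inverse
$\sum_F(-1)^{\dim F}[-F]$, summed over the nonempty faces of $P$.
Fix a prime $p$ and put $\Pi=\Pi_\Z/p\Pi_\Z$. Multiplication by
$[\{v\}]$ is translation by $v$. Let $\fa\subseteq\Pi$ be the ideal
generated by the elements $[\{v\}]-1$ with $v\in\Z^d$.

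Let $\mathcal V$ be the group of differences $h_P-h_Q$ of support
functions of lattice polytopes. Because $h_{P+Q}=h_P+h_Q$ and $h_P$
determines $P$, the formula
\[
 L(h_P-h_Q)=[P][Q]^{-1}
\]
defines a homomorphism from $\mathcal V$ to the units of $\Pi$.

\begin{lemma}[Gate relation]\label{lem:gate}
If $f\in\mathcal V$, then $\sigma(f)\in\mathcal V$. The elements
$x=L(\sigma(f))-1$ and $y=L(f)-1$ satisfy $x^2=xy$.
\end{lemma}

\begin{proof}
Write $f=h_P-h_Q$ and $K=\conv(P\cup Q)$, so that $\sigma(f)=h_K-h_Q$.
A point of $2K$ has the form $2sa+2(1-s)b$ with $a\in P$, $b\in Q$, and
$s\in[0,1]$. It lies in $a+K$ if $s\geq1/2$, and in $b+K$ if $s\leq1/2$.
Hence $2K=(K+P)\cup(K+Q)$. For polytopes $X,Y$ with convex union we have
$h_{X\cup Y}+h_{X\cap Y}=h_X+h_Y$, and so $(K+P)\cap(K+Q)=P+Q$.
Inclusion--exclusion for indicator functions now reads
\[
 [K]^2+[P][Q]=[K][P]+[K][Q].
\]
Thus $([K]-[Q])([K]-[P])=0$. Division by $[Q]^2$ gives $x(x-y)=0$.
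\end{proof}

\begin{lemma}[Frobenius congruence]\label{lem:frobenius}
For $k\geq0$ and $f\in\cN_k$,
\[
 L(f)^{p^k}\equiv1\pmod{\fa^{(p-1)^k}} .
\]
\end{lemma}

\begin{proof}
For $k=0$, the element $L(f)$ is the indicator of a lattice point. Assume
the assertion for $k$, let $f\in\cN_k$, and define $x,y$ as in
Lemma~\ref{lem:gate}. In characteristic $p$, the assumption says that
$y^{p^k}\in\fa^{(p-1)^k}$. Since $p^{k+1}-1\geq(p-1)p^k$, we obtain
\[
 L(\sigma(f))^{p^{k+1}}-1=x^{p^{k+1}}=x\,y^{p^{k+1}-1}
 \in\fa^{(p-1)^{k+1}} .
\]
The functions satisfying the congruence for $k+1$ form a subgroup of
$\mathcal V$. We have shown that it contains the generators of
$\cN_{k+1}$.
\end{proof}

\subsection{Moments of the simplex}

\begin{proposition}[Prime-power obstruction]\label{prop:lower}
If $m\geq1$ and $mM_{d+1}\in\cN_k$, then every prime $p$ satisfies
\[
 d+(p-1)^k\leq p^{\,k+v_p(m)} .
\]
\end{proposition}

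\begin{proof}
Let $\Delta=\conv(0,e_1,\ldots,e_d)$. Setting one input equal to zero
shows that $mh_\Delta\in\cN_k$. Put $N=mp^k$ and $b=(p-1)^k$. By
Lemma~\ref{lem:frobenius},
\begin{equation}\label{eq:period}
 [(j+N)\Delta]\equiv[j\Delta]\pmod{\fa^b}\qquad(j\geq0).
\end{equation}
Define an additive map on $\Pi$ by
\[
 \mu(\phi)=\sum_{v\in\Z^d}\phi(v)\binom{v_1}{b-1}\bmod p .
\]
The weight is an integer-valued polynomial of degree $b-1$, so all its
differences of order $b$ vanish. Hence $\mu(\fa^b)=0$. Counting lattice
points by their first coordinate gives
\[
 \mu([j\Delta])\equiv\sum_{a=0}^j\binom{a}{b-1}\binom{j-a+d-1}{d-1}
 =\binom{j+d}{\ell}\pmod p,\qquad \ell=d+b-1 .
\]
By \eqref{eq:period}, the integer-valued polynomial
\[
 \binom{X+N}{\ell}-\binom{X}{\ell}
 =\sum_{i=1}^{\ell}\binom{N}{i}\binom{X}{\ell-i}
\]
is divisible by $p$ at every integer $X\geq d$. Its $\ell$-th difference
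is zero, so this divisibility extends downward to all integers. Taking
successive differences at zero shows that $p\mid\binom Ni$ for
$1\leq i\leq\ell$. By Lucas's theorem, $\binom Ni$ is prime to $p$ for
$i=p^{v_p(N)}$. Therefore $p^{k+v_p(m)}\geq\ell+1=d+b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:lower} with $m=E_{d,k}$. For $p=2$ it gives
$d+1\leq2^{k+v_2(E_{d,k})}$, which is the lower bound in
\eqref{eq:main-two}. For odd $p$ and $k=2$ it gives the lower bound in
\eqref{eq:main-odd}.

Let $r$ be the right side of \eqref{eq:main-two}, so that
$d+1\leq2^{k+r}$. Repeat inputs until there are $2^{k+r}$ of them. A
binary tree of maxima with $k-2$ integer hidden layers reduces them to
$2^{r+2}$ values with the same maximum. Apply to these values the network
of Proposition~\ref{prop:networks} with multiplier $B_{2^{r+2}-1}$.
The result has $k$ hidden layers, and its multiplier has two-adic
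valuation $r$ by \eqref{eq:v2B}. This proves \eqref{eq:main-two}.

For $d\geq3$ we have $v_p(A_d)=\lfloor\log_p(d-2)\rfloor$. Together with
\eqref{eq:v2B}, this shows that the pairwise network for
$\gcd(A_d,B_d)M_{d+1}$ satisfies all the two-layer upper bounds. For
$d\leq2$ the binary tree is pairwise and has multiplier one. Finally,
$\gcd(A_6,B_6)=\gcd(12,30)=6$, while the lower bounds give
$v_2(E_6)\geq1$ and $v_3(E_6)\geq\lceil\log_310\rceil-2=1$. Hence
$E_6=6$.
\end{proof}

\section{Discussion}

The two-adic bounds meet because the same integer governs both. The
first denominator divisible by $2^{r+1}$ in \eqref{eq:series} occurs at
order $2^{r+2}-1$. By Proposition~\ref{prop:symmetric}, an antisymmetric
logarithm with error of odd order $n$ descends through dimension $n$.
Proposition~\ref{prop:lower} excludes the next dimension, $2^{r+2}$. In
particular, first-layer directions other than the roots never lower the
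power of two in a two-layer multiplier.

The odd part of $E_d$ is not determined here. The factor saved in
Section~\ref{sec:positive} comes from the scalar $-1$, and a lattice has
no nontrivial scalar symmetry of odd order. It remains to locate, for odd
$p$ and $r\geq1$, the last dimension in which $v_p(E_d)\leq r$. By
\eqref{eq:main-odd}, it lies between $p^{r+1}+1$ and $p^{r+2}-(p-1)^2$.

\end{document}
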